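# THE TAIL OF THE LIMITING CLUSTER SIZE DISTRIBUTION FOR GARCH AND OTHER HIDDEN MARKOV EXTREMES

Claude

*Autonomous unpublished manuscript*

We consider geometrically mixing stationary sequences whose extremes satisfy an anticlustering bound and are driven by an unobserved Markov random walk. The walk is subject to Kesten's condition and to moment, smoothing and irreducibility assumptions. Squared GARCH($p,q$) processes with positive coefficients and regular innovations are examples. We prove that the limiting cluster size probabilities of such sequences satisfy $\pi(j)\sim Cj^{-3/2}\rho^j$. We then construct a rank estimator which uses neither the hidden state, nor its dimension, nor a model for its dynamics. Under a polynomial bias condition with exponent $b$, and for suitable tuning constants, its relative error tends to zero uniformly over sizes $j\le n^{b/(2b+1)-\varepsilon}$, where $n$ is the sample size. This range is exact for the class considered: no estimator is consistent in relative error at any sequence of sizes $n^{b/(2b+1)-o(1)}$.

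**1. Introduction.** Let $(X_t)$ be strictly stationary with continuous marginal distribution $F$, and put $U_t=1-F(X_t)$. Under a mixing condition, the point process of the times $t/n$ at which $U_t\le\tau/n$ can only converge to a compound Poisson process [12]. Its intensity is $\theta\tau$, where $\theta$ is the extremal index. Its multiplicities follow the limiting cluster size distribution

$$\pi(j)=\lim_{n\to\infty}P\Big(\sum_{t\le q_n}1_{\{U_t\le\tau/n\}}=j\ \Big|\ \min_{t\le q_n}U_t\le\tau/n\Big),\qquad j\ge1,\tag{1.1}$$

where $q_n$ is a suitable block length. Large clusters do most of the damage in applications, so the tail of $\pi$ is of particular interest.

Hsing [11] estimated $\pi$ by counting clusters. Robert [20] estimated the compound Poisson probabilities and inverted Panjer's recursion, and Bücher and Jennessen [2] developed this approach further. The limit theory for these estimators of $\pi(j)$ concerns fixed $j$. Robert's simulations examine the ratios $\hat\pi(j)/\pi(j)$ and show that they deteriorate quickly from $j=4$ on. Indeed, the estimators of [11] and [20] vanish at $j$ unless some block contains exactly $j$ exceedances.

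The existing alternative is to work within a model. Tail processes of first-order Markov chains are estimated parametrically in [22] and nonparametrically in [3]. For specified models, $\pi$ has been computed by simulation for ARCH(1) [8], by random walk methods for certain Markov chains [10], and by particle methods for GARCH($p,q$) [17]. We know of no asymptotic formula for $\pi(j)$ in the last case, where the observed series is in general not Markov of any order.

We determine the tail of $\pi$, and how much of it can be learned from data, when the dynamics of the extremes are hidden and unknown. The conditions are stated in Section 3.

- Under a structural condition (C1) and a weak dependence condition (C2),
$$\pi(j)=Cj^{-3/2}\rho^j\,(1+O(1/j))\tag{1.2}$$
with $C>0$ and $0<\rho<1$. The rate $\rho$ is determined by the bivariate distributions of the series.
- Under an additional bias condition (C3) with exponent $b$, a suitably tuned rank estimator has vanishing relative error up to $j=n^{b/(2b+1)-\varepsilon}$. By contrast, (1.2) shows that the largest of $n$ draws from $\pi$ is only of order $\log n$.
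- Over the class defined by these conditions, with the constants fixed as in Theorem 4.3, $\pi(j_n)$ can be estimated with vanishing relative error if and only if $\limsup\log j_n/\log n<b/(2b+1)$.

Asymptotics of the form (1.2) are classical for first passage times of random walks with negative drift [13]. The exponent $3/2$ is also known for exit times of centered walks driven by a finite Markov chain [7]. A cluster size is instead a total occupation time. Here the driving chain has a general state space, and the boundary of the occupied set depends on the hidden state. We treat this by gluing two resolvents, a device from scattering theory [4], together with Stone's decomposition [23] and singularity analysis [5].

The estimator extrapolates in the size of a cluster as Weissman's estimator [24] does in the level. The difficulty is to estimate $\rho$ at nearly the square-root rate. It is the leading eigenvalue of an unknown operator on an unknown space, and ratios of successive moments have a bias governed by the second eigenvalue. We remove the subleading eigenvalues by a constrained version of Prony's method of exponential fitting (see [15] for a recent analysis of that method). Compactness of a power of the operator suffices, and no differentiability of its kernel is needed.

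Section 2 defines the estimators. Section 3 gives the conditions and examples, Section 4 the results, and Section 5 the proofs.

**2. Defining the estimators.** Let $R_t=\#\{i\le n:X_i\ge X_t\}$. Choose $\zeta\in(0,1)$ and $\iota>0$, and set
$$k=\lfloor n^\zeta\rfloor,\qquad m=\lfloor\iota\log k\rfloor,\qquad j_0=\lfloor m/2\rfloor,\qquad I_n=[1/\log n,\,1-1/\log n].$$
For $s\in I_n$ and $l\ge1$, define
$$g_s(x,y)=2(1-x\wedge y)_+\min\{(x/y)^s,(y/x)^{1-s}\},\qquad \hat\mu_l(s)=\frac1k\sum_{t=1}^{n-l}g_s\Big(\frac{R_t}k,\frac{R_{t+l}}k\Big).$$
This estimates the $s$th moment of the ratio $U_t/U_{t+l}$ given that $X_t$ is extreme.

We look for a linear filter that turns these moments into a geometric sequence. Minimize
$$\max_{0\le l\le m}\Big|\sum_{i=0}^mq_i\,\hat\mu_{m+l+i}(s)-v^l\hat\mu_m(s)\Big|\tag{2.1}$$
over $v\in[0,1]$ and real $q_0,\dots,q_m$ with $\sum|q_i|\le m$. For fixed $v$ this is a linear program. Let $\hat\lambda(s)$ be the smallest minimizing $v$, and put
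$$\hat\rho=\min\{\hat\lambda(s):s\in I_n\cap k^{-1}\mathbb Z\}.$$

Let $k\hat\theta_j$ be the number of $t\le n-m$ such that $R_t\le k$ and exactly $j$ of $R_{t+1},\dots,R_{t+m}$ are at most $k$. The estimator of the cluster size probabilities is
$$\hat\pi(j)=\begin{cases}(\hat\theta_{j-1}-\hat\theta_j)_+/\hat\theta_0,&1\le j\le j_0,\\[2pt] \hat\pi(j_0)\,(j_0/j)^{3/2}\,\hat\rho^{\,j-j_0},&j>j_0,\end{cases}$$
with $\hat\pi=0$ if $\hat\theta_0=0$.

**3. Technical conditions.** Throughout, $K<\infty$, $c>0$ and $\gamma\in(0,1)$ are generic constants.

Let $\mathbb S$ be a compact metric space. A Markov random walk is a Markov chain $Y_t=(\Xi_t,S_t)$ on $\mathbb S\times\mathbb R$ whose kernel $Q$ commutes with translations of the second coordinate. Points are written $y=(\xi,x)$. The subscripts in $P_y$ and $P_\xi$ indicate a start at $y$ and at $(\xi,0)$. Given a Borel function $h:\mathbb S\to[0,1]$, put
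$$W_t=h(\Xi_t)e^{S_t}.$$
The first condition says that the tail process of $(X_t)$, in the sense of [1], has this form. Such tail processes arise for functions of multivariate Markov chains [14].

CONDITION (C1). There is a Markov random walk, with an initial law such that $W_0=1$ and $EW_t=1$ for all $t$, having the following properties. For every $l$, the law of $(U_t/p)_{0\le t\le l}$ given $U_0\le p$ converges as $p\downarrow0$ to that of $(V/W_t)_{0\le t\le l}$, where $V$ is uniform on $(0,1)$ and independent of the walk. Moreover:

(C1.a) $\sup_\xi E_\xi[e^{(1+a)S_1}+W_1^{-a}]<\infty$ for some $a\in(0,1/2]$.

(C1.b) For some $d$, $Q^d$ maps bounded Borel functions to continuous functions, and the laws of $\Xi_d$ under $P_\xi$ and $P_{\xi'}$ are never mutually singular.

(C1.c) $E_\xi e^{sS_t}\le KE_{\xi'}e^{sS_t}$ for all $\xi,\xi'\in\mathbb S$, $t\ge0$ and $s\in[0,1]$.

We shall see that
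$$\lambda(s)=\lim_t(E_\xi e^{sS_t})^{1/t}=\lim_t(EW_t^s)^{1/t}$$
exists and is strictly log-convex on $[0,1]$, with $\lambda(0)=\lambda(1)=1$. Define
$$\rho=\min_{0\le s\le1}\lambda(s)=\lambda(s_*),\qquad 0<s_*<1 .$$

The requirement $EW_t=1$ is Kesten's condition [16]. It means that extremes build up from values that are already large. It excludes the max-autoregressive and autoregressive examples of [20], whose cluster sizes are exactly geometric.

CONDITION (C2). The strong mixing coefficients of $(X_t)$ are $O(\gamma^l)$, and $P(U_l\le p\mid U_0\le p)\le K(\gamma^l+p^c)$ for all $l\ge1$ and $p\in(0,1]$.

Let $\mathcal F_l$ be the set of $f:(0,\infty)^{l+1}\to[0,1]$ which vanish when $\min_tx_t\ge2$ and satisfy $|f(x)-f(x')|\le\max_t|\log(x_t/x_t')|$. Put
$$\Lambda_l(f)=\int_0^\infty Ef(v/W_0,\dots,v/W_l)\,dv .$$

CONDITION (C3). There are $b>0$ and $K_0\ge2$ such that, for all $l\ge0$, $f\in\mathcal F_l$ and $p\in(0,1]$,
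$$|p^{-1}Ef(U_0/p,\dots,U_l/p)-\Lambda_l(f)|\le K_0^{l+1}p^b .$$

The bias is thus allowed to grow exponentially with the number of lags.

We verify the conditions for stochastic recurrence equations. Let $\mathcal C\subset[0,\infty)^D$ be a closed convex cone with nonempty interior, let $|\cdot|$ be the $\ell^1$ norm, and let $\mathbb S=\{y\in\mathcal C:|y|=1\}$. Let $(A_t,B_t)$ be i.i.d. pairs of a matrix and a vector, with $A_t\mathcal C\subset\mathcal C$, $B_t\in\mathcal C$ and $P(B_t\ne0)>0$. Fix $\kappa>0$ and a vector $\mathbf c$ with $0\le\mathbf c^\top y\le|y|$ on $\mathcal C$. Identify $y\ne0$ with $(y/|y|,\kappa\log|y|)$, let $Q(y,\cdot)$ be the law of $A_1y$, and put $h(\xi)=(\mathbf c^\top\xi)^\kappa$.

PROPOSITION 3.1. *Suppose that $Q$ and $h$ satisfy (C1.a)–(C1.c), that $\lambda(1)=1$, and that $E|B_1|^{\kappa(1+a)}<\infty$. Let $(\mathbf Z_t)$ be the stationary solution of $\mathbf Z_t=A_t\mathbf Z_{t-1}+B_t$. If $X_t=\mathbf c^\top\mathbf Z_t$ has a continuous distribution and is geometrically strongly mixing, then (C1)–(C3) hold for some $b>0$.*

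With $D=1$ this covers Example 3.1 of [20], provided $A_1$ has some negative moment.

EXAMPLE 3.1. Let $X_t=\sigma_t^2\eta_t^2$ be a strictly stationary squared GARCH process,
$$\sigma_t^2=\alpha_0+\sum_{i=1}^p\alpha_iX_{t-i}+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\qquad p\ge1,\ q\ge0,$$
with positive coefficients and $\sum\beta_j<1$. Suppose that the i.i.d. innovations $\eta_t$ have a bounded positive density. Then $(X_t)$ is geometrically mixing by Boussama's theorem (see [18]).

Define $Z_t$ as the stationary solution of $Z_t=\sum\beta_jZ_{t-j}+X_t$. Then $\sigma_t^2=\alpha_0'+\sum\alpha_iZ_{t-i}$ with $\alpha_0'=\alpha_0/(1-\sum\beta_j)$. Setting absent coefficients to zero, we get
$$Z_t=\sum_{j\ge1}(\beta_j+\alpha_j\eta_t^2)Z_{t-j}+\alpha_0'\eta_t^2 .$$
This is a recurrence equation for $\mathbf Z_t=(Z_t,\dots,Z_{t-D+1})$, $D=\max(p,q+1)$, with companion matrices $A_t$ and $\mathbf c^\top y=y_1-\sum\beta_jy_{j+1}$.

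Assume that some $\kappa>0$ solves $\lim t^{-1}\log E\|A_t\cdots A_1\|^\kappa=0$, and that $\eta_1$ has a moment of order greater than $2\kappa$. Then $\lambda(1)=1$. This assumption holds, for example, for standard normal innovations with $\sum_{i\ge1}\alpha_i+\sum\beta_j<1$. In that case the limit is finite and convex in $\kappa$, negative at $\kappa=1$, and at least $\log E(\alpha_1\eta_1^2)^\kappa$.

The cone $\mathcal C=\{y\ge0:\mathbf c^\top y\ge0,\ y_i\ge\beta_1y_{i+1}\text{ for }i<D\}$ is invariant, and $\sum\alpha_iy_i\ge c|y|$ on it. We check (C1.a)–(C1.c).

- Since $\mathbf c^\top A_1y=\eta_1^2\sum\alpha_iy_i$, (C1.a) holds for small $a$.
- Each new coordinate is obtained from $\eta_t^2$ by a change of location and scale that is continuous in the current state. After $D$ steps all coordinates are new, so $Q^D(y,\cdot)$ is continuous in total variation. For any two starting points, both densities are positive at vectors whose successive new coordinates increase fast enough. This gives (C1.b).
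- With probability at least $P(\eta_1^2\ge1)^D$, all coordinates of $A_D\cdots A_1\xi$ exceed a fixed positive constant. The matrices are nonnegative, so $E_\xi e^{sS_{t+D}}\ge c\sup_{\xi'}E_{\xi'}e^{sS_t}$. Together with (C1.a), this gives (C1.c).

Hence (C1)–(C3) hold.

**4. Asymptotic properties.** We begin with the distribution itself.

THEOREM 4.1. *Suppose that (C1) and (C2) hold. Then $\theta>0$, the limit (1.1) exists with $q_n=\lceil\log^2n\rceil$, and there is $C\in(0,\infty)$ such that*
$$\pi(j)=Cj^{-3/2}\rho^j\,(1+O(1/j)),\qquad j\to\infty .$$
*The limiting probability $p^{(\tau)}(j)$ that exactly $j$ of $U_1,\dots,U_n$ are at most $\tau/n$ satisfies*
$$\frac{p^{(\tau)}(j)}{\pi(j)}\to\theta\tau\exp\Big\{\theta\tau\Big(\sum_i\pi(i)\rho^{-i}-1\Big)\Big\},\qquad j\to\infty.$$

For the squared ARCH(1) process simulated in [20], which has Gaussian innovations and $\alpha_1=1/2$, we get $\rho=\min_{t>0}\Gamma(t+1/2)/\Gamma(1/2)\approx0.4996$.

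THEOREM 4.2. *Suppose that (C1)–(C3) hold. Let $0<\varepsilon<1/2$, $\zeta\le2b/(2b+1)$ and $\iota<\varepsilon/\log(K_0^3/\rho)$. Then $\hat\rho-\rho=o_P(k^{-1/2+\varepsilon})$ and*
$$\max_{j\le k^{1/2-\varepsilon},\ \pi(j)>0}\Big|\frac{\hat\pi(j)}{\pi(j)}-1\Big|=O_P\Big(\frac1{\log n}\Big).$$

The exponent depends neither on the dimension of $\mathbb S$ nor on the spectral gap. The restriction $\pi(j)>0$ removes only finitely many $j$.

The next result shows that $\varepsilon$ cannot be replaced by any sequence tending to zero. Let $\mathcal P(b,K_0)$ be the class of laws that satisfy (C1)–(C3) with these two constants and have $\rho\ge1/4$.

THEOREM 4.3. *Let $b>0$, let $K_0$ exceed a constant depending only on $b$, and let $j_n\to\infty$. There exist statistics $T_n=T_n(X_1,\dots,X_n)$ such that $T_n/\pi(j_n)\to1$ in probability under every law in $\mathcal P(b,K_0)$ if and only if*
$$\limsup_{n\to\infty}\frac{\log j_n}{\log n}<\frac b{2b+1}.$$

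These results are asymptotic. We do not give a data-driven choice of $\zeta$ and $\iota$ or a limit law for $\hat\rho$, and we make no claim about moderate sample sizes.

**5. Proofs.** On bounded Borel functions on $\mathbb S$, define
$$P_sf(\xi)=E_\xi[e^{sS_1}f(\Xi_1)].$$
By (C1.a), $P_s$ is analytic for $-a<\operatorname{Re}s<1+a$. The letter $N$ stands for $2d$ or $2d+1$. The first three lemmas use only (C1.a)–(C1.c).

LEMMA 5.1. *Let $g(y)=e^{\sigma x}+e^{\sigma'x}$ with $\sigma,\sigma'\in[0,1+a)$, and let $T$ be a complex kernel with $|T|\le KQ$. If $|f_i|\le g$, then $(T^Nf_i)$ has a locally uniformly convergent subsequence. In particular, $y\mapsto g(y')Q^N(y,dy')$ is continuous in total variation, and $P_s^N$ is compact for $s\in[0,1]$.*

PROOF. By (C1.a), (C1.b) and truncation, $Q^df$ is continuous whenever $|f|\le Kg$. Hence every $Q^d(y,\cdot)$ is absolutely continuous with respect to $\sum_i2^{-i}Q^d(y_i,\cdot)$, where $(y_i)$ is dense. Pass to a subsequence along which $f_i/g$ converges weak-star in $L^\infty$ of this measure. Then $T^df_i$ converges pointwise to some $f$.

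The functions $Q^{N-d}\sup_{l\ge i}|T^df_l-f|$ are continuous and decrease to zero. By Dini's theorem they converge locally uniformly, which proves the first claim. The others follow from it, using the Arzelà–Ascoli theorem for the continuity. □

LEMMA 5.2. *For $s\in[0,1]$ there are a continuous $r_s>0$ and a probability measure $\ell_s$ such that, with $\Pi_sf=r_s\ell_s(f)$,*
$$P_s^t=\lambda(s)^t(\Pi_s+O(\gamma^t)).\tag{5.1}$$
*Here $\lambda$ and $\Pi_s$ extend analytically, and (5.1) holds uniformly, in a complex neighborhood of $[0,1]$. For $s\in[0,1]$ we have $(\log\lambda)''(s)>0$, and the spectral radius of $P_{s+i\tau}$ is less than $\lambda(s)$ for real $\tau\ne0$.*

PROOF. Let $\lambda(s)$ be the spectral radius of $P_s$. Then $0<\inf P_s^t1\le\lambda(s)^t\le\sup P_s^t1$, so (C1.c) gives $K^{-1}\le\lambda(s)^{-t}P_s^t1\le K$. By compactness, the Cesàro means of these functions have a uniform limit point $r_s$, which is a positive continuous eigenfunction.

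Put $e_s(y)=e^{sx}r_s(\xi)$ and define the Markov kernel
$$\tilde Q_sf=Q(e_sf)/(\lambda(s)e_s).$$
The rows of the $\mathbb S$-marginal of $\tilde Q_s^N$ are continuous in total variation and pairwise nonsingular. As $\mathbb S$ is compact, its Dobrushin coefficient is less than one. This proves (5.1). Perturbation theory for a simple isolated eigenvalue gives the extension and the uniformity.

Choose $\delta_0$ such that the rows of $\tilde Q_s^N$ at $(\xi,0)$ and $(\xi,\delta)$ have common mass at least $1/2$ for all $\xi$ and $|\delta|\le\delta_0$. For $f(y)=e^{i\tau x}f_0(\xi)$ with $|f_0|\le1$,
$$2|\tilde Q_s^Nf(\xi,0)|=|\tilde Q_s^Nf(\xi,0)+e^{-i\tau\delta}\tilde Q_s^Nf(\xi,\delta)|\le1+|\cos(\tau\delta/2)| .$$
This proves the assertion on the spectral radius. It also gives $|\lambda(s+i\tau)|\le\lambda(s)(1-c\tau^2)$ for small $\tau$, whence $(\log\lambda)''(s)>0$. □

Under (C1) we have $S_0\ge0$. Also $P_sh^s\ge c$ by (C1.a), so $EW_1=1$ implies $Ee^{S_0}<\infty$. Therefore, uniformly in $s\in[0,1]$,
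$$\mu_t(s):=EW_t^s=E[e^{sS_0}P_s^th^s(\Xi_0)]=\lambda(s)^t(c(s)+O(\gamma^t)),\qquad K^{-1}\le c(s)\le K.\tag{5.2}$$
This justifies the description of $\lambda$ in Section 3.

The next lemma is a form of Stone's decomposition [23]. Write
$$G_v=\sum_{t\ge0}v^tQ^{Nt},\qquad \hat f(s)=\int e^{-sx}f(\cdot,x)\,dx .$$

LEMMA 5.3. *Let $0<\sigma_1<\sigma_2<1+a$ and $v_0>0$. Let $\mathbb F$ be the space of Borel functions with finite norm $\|f\|=\sup|f(y)|/\min(e^{\sigma_1x},e^{\sigma_2x})$. There are bounded operators $H_v$ on $\mathbb F$, analytic in $|v|<v_0$, such that $f_v=f-(I-vQ^N)H_vf$ satisfies*
$$\|\hat f_v(s)\|_\infty\le K\|f\|/(1+|s|^2),$$
*locally uniformly in $v$ and $\operatorname{Re}s\in(\sigma_1,\sigma_2)$. If $\sigma_1<\sigma<\sigma_2\wedge1$ and $|v|\lambda(\sigma)^N<1$, then*
$$G_vf(\cdot,x)=H_vf(\cdot,x)+\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{sx}(I-vP_s^N)^{-1}\hat f_v(s)\,ds.\tag{5.3}$$
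*Moreover, $\|P_s^N\|\to0$ as $|\operatorname{Im}s|\to\infty$, uniformly for $\operatorname{Re}s\in[\sigma_1,\sigma_2]$.*

PROOF. Let $J$ be convolution in $x$ with a smooth probability density supported in $[-\delta,\delta]$. It commutes with $Q$, and it multiplies transforms by a scalar $\hat J(s)$ that decreases rapidly on vertical lines. By the total variation continuity in Lemma 5.1 and translation invariance, both $\|Q^N(I-J)\|_{\mathbb F}$ and $\sup_s\|(1-\hat J(s))P_s^N\|$ tend to zero with $\delta$. The last assertion follows.

For small $\delta$, set $H_v=(I-vQ^N(I-J))^{-1}$. Then $f_v=vJQ^NH_vf$, which gives the bound, and $G_vf=H_vf+G_vf_v$. The function $e^{-\sigma x}G_vf_v$ is continuous in $x$ and decays exponentially. The transform of $G_vf_v$ is $(I-vP_s^N)^{-1}\hat f_v(s)$, so Fourier inversion gives (5.3). □

Put $M=\#\{t\ge1:W_t>V\}$ and $\theta_j=P(M=j)$. Let $M_l$ count only the indices $t\le l$. By (5.2),
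$$P(M\ne M_l)\le\sum_{t>l}\mu_t(s_*)\le K\rho^l.\tag{5.4}$$
The following formula goes back to Rootzén [21].

LEMMA 5.4. *Under (C1) and (C2), $\theta=\theta_0>0$ and $\pi(j)=(\theta_{j-1}-\theta_j)/\theta_0$.*

PROOF. Let $p=\tau/n$ and $q=\lceil\log^2n\rceil$. Decompose the event that at least $j$ of $U_1,\dots,U_q$ are at most $p$ according to the $j$th last such index. Its probability is
$$p\sum_{t=0}^{q-1}P\big(\#\{1\le i\le t:U_i\le p\}=j-1\mid U_0\le p\big).$$
For $t\ge l$, replacing $t$ by $l$ changes a summand by at most $K(\gamma^l+qp^c)$. By (C1) and (5.4), the probability is therefore $qp(\theta_{j-1}+o(1))$.

It follows that $(\theta_j)$ is nonincreasing. Its sum is one, so $\theta_0>0$, and (1.1) follows. Under geometric mixing, blocks of length $q$ are asymptotically independent, and [12] gives the compound Poisson limit with intensity $\theta_0\tau$. □

PROOF OF THEOREM 4.1. Let $A=\{y:h(\xi)e^x>1\}$, a subset of $\{x>0\}$. Put $e=e_{s_*}$ and $Q_zf=Q(z^{1_A}f)$. For real $\epsilon$, let $\mathbb B_\epsilon$ be the space of Borel functions with finite norm $\sup e^{-s_*x+\epsilon|x|}|f(y)|$. Define
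$$\Phi_z(y)=\sum_{t\ge0}Q_z^tQ1_A(y)=\sum_{j\ge1}z^{j-1}P_y(\#\{t\ge1:Y_t\in A\}\ge j).$$
Since $|Q_z|e\le\max(1,|z|)\rho e$, the series converges in $\mathbb B_0$ for $|z|<1/\rho$. Its sum is the only solution in $\mathbb B_0$ of
$$(I-Q_z^N)\Phi_z=g_z,\qquad g_z=\sum_{t<N}Q_z^tQ1_A .$$
We show that the only singularity of $\Phi_z$ on $|z|=1/\rho$ is a square root at $1/\rho$.

Take $\epsilon>0$ small, with $0<s_*-\epsilon$, $s_*+\epsilon<1$ and $3\epsilon\le a^2/(1+a)$. Then $g_z\in\mathbb B_\epsilon$. The operator $G_1$ is bounded on $\mathbb B_\epsilon$, because $\lambda(s_*\pm\epsilon)<1$.

*Step 1: continuation of $G_{z^N}$.* Use (5.3) with $\mathbb F=\mathbb B_\epsilon$, $\sigma=s_*$ and $v_0>\rho^{-N}$.

If $|z_0|=1/\rho$ and $z_0\ne1/\rho$, choose $N\in\{2d,2d+1\}$ with $(\rho z_0)^N\ne1$. By Lemmas 5.2 and 5.3, $I-z_0^NP_s^N$ has a uniformly bounded inverse on $\operatorname{Re}s=s_*$. So $G_{z^N}:\mathbb B_\epsilon\to\mathbb B_0$ continues analytically across $z_0$.

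Near $1/\rho$, write $z=(1-w^2)/\rho$. Since $\lambda'(s_*)=0<\lambda''(s_*)$, the solutions of $z\lambda(s)=1$ near $s_*$ are $s(\pm w)$, where $s(\cdot)$ is analytic, $s(0)=s_*$ and $s'(0)<0$. For small $\epsilon$ and $w$, the same lemmas show that these are the only points of the strip $|\operatorname{Re}s-s_*|\le\epsilon$ at which $I-z^NP_s^N$ is not invertible.

For small $w$ near the positive axis, move the contour to $\operatorname{Re}s=s_*-\epsilon/2$. This crosses only the pole $s(w)$. As $\lambda'(s(w))$ has a simple zero at $w=0$, we obtain
$$G_{z^N}f=w^{-1}\alpha_w(f)\,e^{(w)}+G'_wf,\qquad e^{(w)}(y)=e^{s(w)x}\,\Pi_{s(w)}r_{s_*}(\xi).\tag{5.5}$$
Here $\alpha_w$ is a bounded functional on $\mathbb B_\epsilon$, and $|G_w'f(y)|\le K\|f\|e^{(s_*-\epsilon/2)x}$. Both are analytic in a full neighborhood of $w=0$. So is $e^{(w)}\in\mathbb B_{-\epsilon}$, and $e^{(0)}=e$.

*Step 2: continuation of $\Phi_z$.* Let $\phi$ be multiplication by $1_{\{x>0\}}$, and set $E_z=\phi G_{z^N}+(1-\phi)G_1$. Then $(I-Q_z^N)E_z=I-C_z$, where
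$$C_z=T_z^+G_{z^N}+T_z^-G_1,\qquad T_z^+=Q_z^N\phi-z^N\phi Q^N,\qquad T_z^-=Q_z^N(1-\phi)-(1-\phi)Q^N .$$

Write $T_z^\pm f(y)$ as an expectation over $Y_1,\dots,Y_N$. For $x>0$, the integrand vanishes if all these points lie in $A$. For $x\le0$, it vanishes if $S_1,\dots,S_N\le0$. By (C1.a) and Markov's inequality, the complementary events have probability at most $Ke^{-a|x|}$.

Hölder's inequality with exponent $1+a$ now shows that $T_z^\pm$ maps $\mathbb B_{-\epsilon}$ boundedly into $\mathbb B_{2\epsilon}$. By Lemma 5.1, it is compact as a map into $\mathbb B_\epsilon$. Thus $C_z$ is compact on $\mathbb B_\epsilon$, and $C_1=0$.

We use the meromorphic Fredholm theorem ([4], Appendix C). It says that if $C$ is a meromorphic family of compact operators on a connected open set, with principal parts of finite rank, and $I-C$ is invertible somewhere, then $(I-C)^{-1}$ is meromorphic. Apply it first in $|z|<1/\rho$, and then in the neighborhoods of Step 1. It follows that
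$$\Phi_z=E_z(I-C_z)^{-1}g_z$$
continues meromorphically across each $z_0\ne1/\rho$, and meromorphically in $w$ near zero. By (5.5),
$$\Phi_z=\alpha(w)\,\phi e^{(w)}+\beta(w),\tag{5.6}$$
where $\alpha$ is scalar, $\beta$ takes values in $\mathbb B_{\epsilon/2}$, and both are meromorphic.

*Step 3: absence of poles.* Let $\tilde P$ be the law of the walk with kernel $\tilde Q_{s_*}$. Applying (5.1) at $s_*+i\tau/\sqrt t$ shows that $(S_t-S_0)/\sqrt t$ converges under $\tilde P$ to a centered nondegenerate normal law, uniformly in the starting point. Hence $\tilde P_y(\liminf S_t=-\infty)\ge c$ for all $y$. By Lévy's zero–one law, this probability is one.

For $1\le z<1/\rho$ and any $l$, the inequalities $Q_z\le Q_{1/\rho}$ and $Q_z\le zQ$ give
$$\Phi_z\le\sum_{t<l}Q_{1/\rho}^tQ1_A+Q_{1/\rho}^lG_{z^N}g,\qquad g=\sum_{t<N}\rho^{-t}Q^{t+1}1_A .$$
By (5.5),
$$\limsup_{w\downarrow0}w\Phi_z(y)\le KQ_{1/\rho}^le(y)=Ke(y)\,\tilde E_y\rho^{\#\{1\le t\le l:\,Y_t\notin A\}}.$$
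The right side tends to zero as $l\to\infty$, so $\Phi_z$ has no pole at $w=0$. Since $\phi e\notin\mathbb B_{\epsilon/2}$, leading polar terms in (5.6) cannot cancel. Hence $\alpha$ and $\beta$ have no pole either.

The bound $|\Phi_z|\le\Phi_{1/\rho}<\infty$ then excludes poles on the rest of the circle.

*Step 4: $\alpha(0)\ne0$.* The function $\Psi=\Phi_{1/\rho}/e$ satisfies $\Psi\ge Q1_A/e$ and
$$\Psi(y)\ge\tilde E_y[\Psi(Y_t);\,Y_1,\dots,Y_t\in A].$$
By the central limit theorem of Step 3, there is $c_1>0$ such that $\tilde P_y(-2\sqrt t\le S_t-x\le-\sqrt t)\ge2c_1$ for all $y$ and all large $t$. Fix such a $t$ with $c_1^{1/\sqrt t}>e^{-\epsilon/2}$.

Choose $x_0$ so large that $\tilde P_y(Y_1,\dots,Y_t\in A)\ge1-c_1$ and $Q1_A(y)\ge1/2$ whenever $x\ge x_0-2\sqrt t$. Let $\psi(x)$ be the infimum of $\Psi$ over $\mathbb S\times[x_0-2\sqrt t,x]$. Then $\psi(x_0)>0$, and $\psi(x+\sqrt t)\ge c_1\psi(x)$ for $x\ge x_0$. Thus $\Psi$ is not $O(e^{-\epsilon x/2})$ as $x\to\infty$, and (5.6) forces $\alpha(0)\ne0$.

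*Step 5: conclusion.* The function $\partial_w\Phi_z|_{w=0}$ is nonpositive, because $\Phi_z$ increases with real $z>0$. By (5.6), for $x>0$ it equals $(\alpha(0)s'(0)x+O(1))e(y)$. It is therefore strictly negative for large $x$.

Integrate $\Phi_z$ against the law of $(\Xi_0,S_0-\log V)$. This law charges arbitrarily large $x$, and it defines a bounded functional on $\mathbb B_{-\epsilon}$ because $s_*+\epsilon<1$. We find that $H(z)=\sum_{j\ge1}P(M\ge j)z^{j-1}$ is analytic in a disc of radius greater than $1/\rho$ slit along $[1/\rho,\infty)$, and that
$$H(z)=h_0+h_1w+h_2w^2+O(|w|^3),\qquad w=\sqrt{1-\rho z},\quad h_1<0 .$$
By the transfer theorem [5], the $j$th coefficient of such a function is $h_1\Gamma(-1/2)^{-1}j^{-3/2}\rho^j+O(j^{-5/2}\rho^j)$.

By Lemma 5.4, the generating function of $\pi$ is
$$\varphi(z)=1-\theta^{-1}(1-z)+\theta^{-1}(1-z)^2H(z).$$
That of $p^{(\tau)}$ is $\exp\{\theta\tau(\varphi(z)-1)\}$. Both have expansions of the same form with a negative coefficient of $w$. Applying the transfer theorem to them gives both assertions. □

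We turn to the estimators. Put $\delta_n=K_0^{3m}k^{-1/2}\log^3n$ and
$$\hat\Lambda_l(f)=\frac1k\sum_{t\le n-l}f(R_t/k,\dots,R_{t+l}/k).$$
The hypothesis on $\iota$ in Theorem 4.2 gives
$$\rho^{-m}\delta_n=O(k^{-1/2+\varepsilon'})\quad\text{for some }\varepsilon'<\varepsilon.\tag{5.7}$$

LEMMA 5.5. *Under the assumptions of Theorem 4.2,*
$$\max_{1\le l\le3m}\ \sup_{s\in I_n}|\hat\mu_l(s)-\mu_l(s)|=O_P(\delta_n).$$
*Also $\max_f|\hat\Lambda_m(f)-\Lambda_m(f)|=O_P(\delta_n)$, where the maximum is over any deterministic family of $O(\log n)$ functions in $\mathcal F_m$.*

PROOF. As a function of $(x_0,x_l)$, $g_s/6$ belongs to $\mathcal F_l$. Direct integration gives $\int_0^\infty g_s(v,v/W)\,dv=W^s$, so $\Lambda_l(g_s)=\mu_l(s)$.

Let $f$ be a function of $O(\log n)$ consecutive $U_t$, bounded by one and nonzero with probability at most $u$, where $u\ge1/n$. Bound covariances by $2u$ up to a lag of order $\log n$, and by the mixing inequality beyond it. This shows that
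$$\text{the sum of at most $n$ consecutive shifts of $f$ has variance at most }Knu\log n.\tag{5.8}$$

First replace $R_t$ by $nU_t$. By (C3) with $p=k/n$, the bias is $O(K_0^{3m}k^{-1/2})$. By (5.8), the standard deviation is $O(k^{-1/2}\log n)$. On $I_n$ we have $|\partial_sg_s|\le K\log n$. Applying (5.8) to this derivative and integrating in $s$ bounds the expected supremum of the centered statistic by $Kk^{-1/2}\log^2n$. Summing over $l$, or over the family, costs a factor $O(\log n)$.

It remains to restore the ranks. Let $N_n(x)=\#\{t\le n:nU_t\le x\}$, so that $R_t=N_n(nU_t)$ almost surely. Apply (5.8) to dyadic intervals, and write each $[0,x]$ with integer $x$ as a union of $O(\log n)$ of them. This gives $E\sup_{x\le2^i\wedge n}(N_n(x)-x)^2\le K2^i\log^3n$. Therefore
$$\Omega_n=1+\sup_{1\le x\le n}|N_n(x)-x|/\sqrt x=O_P(\log^2n),$$
and $1\wedge|\log(R_t/(nU_t))|\le2\Omega_n(nU_t)^{-1/2}$.

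With probability tending to one, $N_n(3k)\ge2k$. On this event, uniformly in $f\in\mathcal F_l$ and $l\le3m$, the replacement changes $\hat\Lambda_l(f)$ by at most
$$\frac{2(l+1)\Omega_n}k\sum_{t\le n}(nU_t)^{-1/2}1_{\{nU_t\le3k\}}=O_P(k^{-1/2}\log^3n),$$
since the sum has mean $2\sqrt{3k}$. □

LEMMA 5.6. *Assume (C1) and let $0<\eta<\rho$. For each $s\in[0,1]$ there is a real polynomial $q^*(v)=\sum q_i^*v^i$, with degree and coefficients bounded uniformly in $s$, such that $q^*(\lambda(s))=1$ and*
$$\Big|\sum_iq_i^*\mu_{l+i}(s)-c(s)\lambda(s)^l\Big|\le K\eta^l,\qquad l\ge0.\tag{5.9}$$

PROOF. Fix $s_0$. As $P_{s_0}^N$ is compact, some circle about zero of radius less than $\eta$ avoids the spectrum of $P_{s_0}$. For $s$ near $s_0$, the spectrum of $P_s$ outside this circle consists of $\lambda(s)$ and a fixed number of other eigenvalues $\lambda_i(s)$, counted with multiplicity. These stay away from $\lambda(s)$.

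Take $q^*(v)=\prod_i(v-\lambda_i(s))/(\lambda(s)-\lambda_i(s))$. The Cayley–Hamilton theorem and the resolvent integral over the circle give $P_s^lq^*(P_s)=\lambda(s)^l\Pi_s+O(\eta^l)$. Insert this in the formula for $\mu_t(s)$ in (5.2), and cover $[0,1]$ by finitely many such neighborhoods. □

PROOF OF THEOREM 4.2. Fix $\eta<\min(\rho,e^{-1/\iota})$, so that $\eta^m=O(1/k)$. We work on the event that the errors in Lemma 5.5 are at most a large multiple of $\delta_n$. All bounds are uniform in $s\in I_n$, which we omit from the notation.

Consider the candidate $v=\lambda$, $q=q^*\hat\mu_m/(c(s)\lambda^m)$. The scalar factor tends to one by (5.2) and (5.7), so the candidate is admissible for large $n$. By (5.9), it makes (2.1) of order $\delta_n$. Hence a minimizer $(\hat q,\hat\lambda)$ satisfies
$$b_l:=\sum_i\hat q_i\mu_{m+l+i}=\hat\lambda^l\mu_m+O(m\delta_n),\qquad0\le l\le m .$$
Consequently
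$$b_{l+1}-\lambda b_l=\hat\lambda^l(\hat\lambda-\lambda)\mu_m+O(m\delta_n),\qquad0\le l<m.\tag{5.10}$$

For $l=0$ the left side is $O(m\gamma^m\lambda^m)$ by (5.2). Since $\mu_m\ge c\lambda^m\ge c\rho^m$, we get $\hat\lambda-\lambda\to0$, and so $q^*(\hat\lambda)\to1$.

Now multiply (5.10) by $q_l^*$ and sum over $l$. The filters $q^*$ and $\hat q$ commute, so by (5.9) the left side becomes $O(m\eta^m)$. Thus
$$q^*(\hat\lambda)(\hat\lambda-\lambda)\mu_m=O(m\delta_n).$$
The grid of values of $s$ has mesh $1/k$, and $s_*\in I_n$ for large $n$. Therefore
$$\hat\rho-\rho=O_P(mk^{-1/2+\varepsilon'}).\tag{5.11}$$

Next consider $j\le j_0$. Let $\phi_j(x)$ be the larger of $x_0$ and the $j$th smallest of $x_1,\dots,x_m$, with $\phi_0(x)=x_0$. Then
$$\sum_{i\ge j}\hat\theta_i=\hat\Lambda_m(1_{\{\phi_j\le1\}}),\qquad \Lambda_m(1_{\{\phi_j\le u\}})=uP(M_m\ge j).$$
Bound $1_{\{\phi_j\le1\}}$ above and below by functions of $\log\phi_j$ that fall linearly from one to zero over an interval of length $\sqrt{\delta_n}$. After multiplication by $\sqrt{\delta_n}$ they belong to $\mathcal F_m$. Lemmas 5.4 and 5.5 and (5.4) yield
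$$\max_{j\le j_0}|\hat\pi(j)-\pi(j)|=O_P(\sqrt{\delta_n}+\rho^m).$$
By Theorem 4.1, the nonzero $\pi(j)$ with $j\le j_0$ are at least $cm^{-3/2}\rho^{m/2}$. By (5.7), their relative errors are $O_P(n^{-c})$.

Finally, for $j>j_0$, Theorem 4.1 gives
$$\frac{\hat\pi(j)}{\pi(j)}=\frac{\hat\pi(j_0)}{\pi(j_0)}\,(1+O(1/j_0))\Big(\frac{\hat\rho}\rho\Big)^{j-j_0}.$$
By (5.11), the last factor is $1+O_P(mk^{\varepsilon'-\varepsilon})$ uniformly for $j\le k^{1/2-\varepsilon}$. □

PROOF OF THEOREM 4.3. Put $\beta=b/(2b+1)$. Sufficiency follows from Theorem 4.2 with $\zeta=2\beta$, small $\varepsilon$ and $\iota<\varepsilon/\log(4K_0^3)$.

For necessity we perturb the dynamics only above high levels, as in [9]. Each perturbation is triggered by a hidden pattern which is much more frequent inside very large clusters than inside ordinary ones.

Suppose that $j_{n_i}\ge n_i^{\beta-\varepsilon_i}$ along a subsequence, with $\varepsilon_i\to0$. We may assume $\varepsilon_i\log n_i\to\infty$. Set
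$$L_i=\lceil10\varepsilon_i\log n_i\rceil,\qquad p_i=n_i^{-1/(2b+1)},\qquad c_i=\tfrac43p_i^{b/L_i},\qquad\delta=1/200 .$$
Then $c_i\to0$ and
$$j_{n_i}(6/5)^{L_i}p_i^b\to\infty.\tag{5.12}$$
Thin the subsequence so that $\sum_{i\ge1}c_i\le\delta$ and $p_{i+1}^b\le p_i^b/2$. Put $c_0=1-\sum_{i\ge1}c_i$.

*The processes.* Let $(J_t)$ be i.i.d. labels with $P(J_t=*)=1/2$ and $P(J_t=i)=c_i/2$ for $i\ge0$. Say that $t$ has type $i\ge1$ if $J_t=\dots=J_{t-L_i+1}=i$. Put $B=B_*=e^{100}$ if $J_t=*$, and $B=2$ otherwise.

Given $U_{t-1}=u$, draw $Z_t$ with density $1/(z\log B)$ on $(u,Bu)$, and then draw $U_t$ uniformly on $(Z_t/B,Z_t\wedge1)$. Given $\omega\in\{0,1\}^{\mathbb N}$, modify this rule when $t$ has type $i$, $\omega_i=1$ and $Z_t\le p_i$. In that case multiply the density of $U_t$ by
$$1+\delta\,\psi(U_{t-1}/Z_t)\,\psi(U_t/Z_t),\qquad\psi=1_{(1/2,3/4]}-1_{(3/4,1)}.$$

If $U_{t-1}$ is uniform on $(0,1)$, then given $Z_t$ it is uniform on $(Z_t/B,Z_t\wedge1)$. So every step preserves the uniform law. We obtain a stationary sequence in which each $U_t$ is uniform and independent of the labels. Let $P_\omega$ be the law of $X_t=1/U_t$.

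*Condition (C1).* If $J_t=i\ge1$, let $\Xi_t=(i,l)$, where $l$ is the length of the current run of $i$, capped at $L_i$. Otherwise let $\Xi_t=0$. Make $0$ the only limit point of this countable space, which is then compact. The limiting walk has $h=1$ and $S_t=\log(U_0/U_t)$, computed without the truncation at one and without the restriction $Z_t\le p_i$.

Given the labels, the increments of $S_t$ are independent and bounded, and they have densities. Their moment generating functions $\varphi_t(s)$ are proportional to
$$\iint_{(1/B,1)^2}u^{s-1}v^{-s}\,(1+\delta_t\psi(u)\psi(v))\,du\,dv,\qquad\delta_t\in\{0,\delta\}.$$
They are symmetric about $1/2$. Hence $EW_t=1$, $\varphi_t\le1$ on $[0,1]$, and $s_*=1/2$. The value $\varphi_t(1/2)$ is

- at most $4/\log B_*=0.04$ if $J_t=*$;
- $\varrho=2(2-\sqrt2)^2/\log2=0.9901\ldots$ for any other unmodified step;
- $\varrho(1+\delta')$ for a modified step, where $0<\delta'\le\delta$.

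In particular $0.49\le\rho_\omega\le0.52$.

Condition (C1.a) is clear. The transition laws from $(i,l)$ and from $0$ differ only when the next label is $i$, which has probability $c_i/2\to0$. Every state leads to $0$ with positive probability. So (C1.b) holds with $d=1$.

Let $f_t(\xi)=E_\xi e^{sS_t}$. Requiring the next label to be $0$ gives $f_t\ge f_{t-1}(0)/4$. Splitting at the end of the initial run gives $f_t\le\sum_{l\le t}(\delta/2)^lf_{t-l}(0)\le2f_t(0)$. Therefore $\sup f_t\le\sup f_{t-1}\le8\inf f_t$, which is (C1.c). The convergence required in (C1) follows from (C3), verified next.

*Conditions (C2) and (C3).* Since $\varrho(1+\delta)<1$, the Markov chain $(\Xi_t,U_t)$ satisfies
$$E[U_t^{-1/2}\mid\Xi_{t-1},U_{t-1}]\le\gamma U_{t-1}^{-1/2}+K.$$
A sufficiently long run of the label $0$ shows that each set $\{U\ge u\}$ is small and that the chain is irreducible and aperiodic. The drift criterion ([19], Theorem 15.0.1) gives geometric ergodicity, and hence geometric mixing. Iterating the drift inequality and applying Markov's inequality gives the rest of (C2).

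For (C3), couple $(U_t)_{t\le l}$ with $(U_0/W_t)_{t\le l}$. Only $U_0\le2B_*^lp$ contributes, and then all $Z_t$ are at most $p'=2B_*^{2l}p$. If $p'\le1$, the paths agree unless some $t\le l$ has a type $i$ with $p_i<p'$. Since $(c_i/2)^{L_i}\le p_i^b$, this has probability at most $2lp'^b$. If $p'>1$, bound the probability of disagreement by $p'^b$. In either case the bias is at most $2B_*^l(2l+1)p'^b$. Thus $P_\omega\in\mathcal P(b,K_0)$ for a constant $K_0$ depending only on $b$.

*Separation.* Let $\omega$ and $\omega'$ differ only in that $\omega_i=0$ and $\omega_i'=1$. Start at $\Xi_0=0$, let $T$ be the first return time to $0$, and put
$$D_\omega(r)=E\prod_{t\le T}\frac{\varphi_t(1/2)}r.$$
Since $P(T>t)\le(\delta/2)^t$, this function is decreasing with uniformly bounded derivative on $[1/4,1]$. By regeneration, $\sum_tr^{-t}E_0e^{S_t/2}$ converges if and only if $D_\omega(r)<1$. Hence $D_\omega(\rho_\omega)=1$.

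Passing from $\omega$ to $\omega'$ decreases no term of $D_\omega$. The word consisting of $L_i$ labels $i$ followed by $0$ therefore gives
$$D_{\omega'}(\rho_\omega)-1\ge c\,(c_i\varrho/(2\rho_\omega))^{L_i}\ge c\,(0.9c_i)^{L_i}.$$
It follows that
$$\rho_{\omega'}-\rho_\omega\ge d_i:=c\,(6/5)^{L_i}p_i^b.\tag{5.13}$$

*Information.* Give the statistician the variables $Z_t$ as well, together with the labels $J_t'$ obtained from $J_t$ by replacing $i$ with $0$. Under $P_\omega$, given all these data, the events $\{J_t=i\}$ are independent. Each has probability at most $c_i/(1-\delta)$, and probability zero unless $J_t'=0$.

Let $\Theta_t$ be the $P_{\omega'}$-probability that $t$ has type $i$, given $J'$ and the data preceding $U_t$. Fewer than $L_i$ factors of the likelihood ratio of these data involve $J_{t-L_i+1},\dots,J_t$. Each such factor lies in $[1-\delta,1+\delta]$. Bayes' formula gives
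$$\Theta_t\le\Big(\frac{(1+\delta)c_i}{(1-\delta)^2}\Big)^{L_i}1_{\{J'_t=\dots=J'_{t-L_i+1}=0\}}.$$
The ratio of the two conditional densities of $U_t$ differs from one by at most $\Theta_t1_{\{U_{t-1}\le p_i\}}$. By the chain rule and the $\chi^2$ bound, the Kullback–Leibler divergence for samples of size $n_i$ is at most
$$n_ip_i\Big(\frac{(1+\delta)^2c_i^2}{2(1-\delta)^4}\Big)^{L_i}\le n_ip_i^{1+2b}(0.92)^{L_i}\le1.\tag{5.14}$$

*Conclusion.* Suppose that $T_n/\pi(j_n)\to1$ in probability under every $P_\omega$. Put $\tilde\rho_n=(j_n^{3/2}|T_n|)^{1/j_n}$. By Theorem 4.1, $\tilde\rho_n-\rho_\omega=O_P(1/j_n)$. By (5.12),
$$P_\omega(|\tilde\rho_{n_i}-\rho_\omega|\ge d_i/2)\to0\quad\text{for every }\omega.$$
By dominated convergence, the average of these probabilities over i.i.d. fair bits $\omega$ also tends to zero. But (5.13), (5.14) and Pinsker's inequality show that the average is at least $(1-2^{-1/2})/2$. This is a contradiction. □

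PROOF OF PROPOSITION 3.1. Write $\mathbf A_t=A_t\cdots A_1$ and $\chi=\min(1,\kappa a)$. Since $\mathcal C$ contains a basis, $E\|\mathbf A_t\|^{\kappa s}\le K\lambda(s)^t$ for $s\in[0,1]$. So $\mathbf Z_0$ has all moments of order less than $\kappa$.

*Step 1: a rate in Kesten's theorem.* Let $f$ be a function on $\mathcal C$ with
$$|f(y)|\le L\min(1,|y|^{\kappa(1+a)}),\qquad|f(y)-f(y')|\le L|y-y'|^\chi .$$
We claim that there are $c_1,b_1>0$, independent of $f$, such that
$$|u^\kappa Ef(\mathbf Z_0/u)-c_1\ell_1(\hat f(1))|\le KLu^{-b_1},\qquad u\ge1.\tag{5.15}$$
The argument follows Goldie's implicit renewal method [6].

Use (5.3) with $v=1$, $\sigma=1/2$ and $(\sigma_1,\sigma_2)=(1/4,1+a/2)$. Move the contour to $\operatorname{Re}s=1+\epsilon$. By Lemmas 5.2 and 5.3, for small $\epsilon$ only the simple pole $s=1$ is crossed. As $\Pi_1(I-P_1^N)=0$, we may replace $\hat f_v$ by $\hat f$ in the residue. This gives
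$$G_1f=\frac{\ell_1(\hat f(1))}{N\lambda'(1)}\,e_1+\tilde f,\qquad|\tilde f(y)|\le KL|y|^{\kappa(1+\epsilon)},$$
where $e_1(y)=\lim_tE|\mathbf A_ty|^\kappa$. The moment bounds on $\mathbf A_t$ also give
$$|G_1f(y)-G_1f(y')|\le KL|y-y'|^\chi,\qquad|e_1(y)-e_1(y')|\le K|y-y'|^\chi(|y|+|y'|)^{\kappa-\chi}.$$

By stationarity,
$$Ef(\mathbf Z_0/u)=E[G_1f(\mathbf Z_N/u)-G_1f(\mathbf A_N\mathbf Z_0/u)].$$
The term in $e_1$ produces the main term of (5.15), with the finite constant
$$c_1=E[e_1(\mathbf Z_N)-e_1(\mathbf A_N\mathbf Z_0)]/(N\lambda'(1)).$$
For the term in $\tilde f$, put $u'=u^{1-\chi/(2\kappa)}$. Use the bound on $\tilde f$ where $|\mathbf Z_0|\le u'$, and the two Hölder bounds elsewhere. The result is at most
$$KLu^{o(1)}\{u^{-\kappa}(u'/u)^{\kappa\epsilon}+u^{-\chi}u'^{-\kappa}+u^{-\kappa}u'^{-\chi}\}\le KLu^{-\kappa-b_1}.$$

To see that $c_1>0$, note that for each $\eta>0$ there is $c_\eta>0$ with $(r+r')^\kappa-r^\kappa\ge c_\eta(r'^\kappa-\eta r^\kappa)$ for all $r,r'\ge0$. Hence $e_1(y+y')-e_1(y)\ge c_\eta(e_1(y')-\eta e_1(y))$ on $\mathcal C$. This is positive if $y'\ne0$ and $\eta$ is small. Since $\mathbf Z_N-\mathbf A_N\mathbf Z_0$ lies in $\mathcal C$ and is not almost surely zero, (5.15) is proved.

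*Step 2: several lags.* Let $\psi:[0,\infty)^{l+1}\to[0,1]$ have Lipschitz constant $L\ge1$ in the maximum norm, and vanish when all its arguments are at most $4^{-1/\kappa}$. Put
$$\Delta=\max_{t\le l}|\mathbf Z_t-\mathbf A_t\mathbf Z_0|,\qquad\bar A=\max_{t\le l}\|\mathbf A_t\|.$$
These are independent of $\mathbf Z_0$, and their moments of order $\kappa(1+a)$ are at most $K^{l+1}$. Replacing $X_t$ by $\mathbf c^\top\mathbf A_t\mathbf Z_0$ changes $E\psi((X_t/u)_{t\le l})$ by at most
$$KL\,E\big[(\Delta/u)^\chi((\bar A|\mathbf Z_0|+\Delta)/u)^{\kappa-\chi/2}\big]\le K^{l+1}Lu^{-\kappa-\chi/2}.$$

Apply (5.15) to $f(y)=E\psi((\mathbf c^\top\mathbf A_ty)_{t\le l})$, whose constant is at most $K^{l+1}L$. Since $\ell_1=\ell_1P_1$, (C1.a) and Hölder's inequality give $\ell_1(h^{-a'})<\infty$ for some $a'>0$. Let $\Xi_0$ have law $h\ell_1/\ell_1(h)$, and put $S_0=-\log h(\Xi_0)$. Then $W_0=1$ and $EW_t=1$.

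Substitute $h(\xi)e^x=1/v$ in $\ell_1(\hat f(1))$. With $p=c_1\ell_1(h)u^{-\kappa}$ and some $b_2>0$, we obtain
$$\Big|p^{-1}E\psi((X_t/u)_{t\le l})-\int_0^\infty E\psi\big(((W_t/v)^{1/\kappa})_{t\le l}\big)\,dv\Big|\le K^{l+1}Lu^{-b_2}.\tag{5.16}$$
Approximating an indicator, with $l=0$, gives $1-F(u)=p\,(1+O(u^{-b_2/2}))$.

*Step 3: the uniform scale.* Both terms in (C3) are at most $2(l+1)$, so it suffices to consider large $u$. Let $f\in\mathcal F_l$ and $\eta=u^{-b_3}$, with $b_3>0$ small. The function $\psi(x)=f(((x_t\vee\eta)^{-\kappa})_{t\le l})$ has Lipschitz constant $O(1/\eta)$.

Both $f((U_t/p)_t)$ and $\psi((X_t/u)_t)$ vanish unless $\max X_t>3^{-1/\kappa}u$, an event of probability at most $4(l+1)p$. If also $\min X_t\ge\eta u$, they differ by $O((\eta u)^{-b_2/2})$.

The indicator of the remaining event is at most $\psi'((X_t/u)_t)$, for a function $\psi'$ as in Step 2 which has Lipschitz constant $O(1/\eta)$ and vanishes when $\min x_t\ge2\eta$. The same function bounds the difference of the limiting integrands. Its integral in (5.16) is at most
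$$4E\big[\max_tW_t;\ \min_tW_t\le4(2\eta)^\kappa\max_tW_t\big]\le K^{l+1}\eta^c,$$
by Markov's and Hölder's inequalities, (C1.a) and $\ell_1(h^{-a'})<\infty$.

The error in (C3) is therefore at most
$$K^{l+1}\{\eta^{-1}u^{-b_2}+(\eta u)^{-b_2/2}+\eta^c\}.$$
For small $b_3$ this proves (C3), and with it the convergence in (C1).

Finally, (5.15) gives $P(|\mathbf Z_0|>u)\le Ku^{-\kappa}$, and so $E[|\mathbf Z_0|^\chi\mid X_0>u]\le Ku^\chi$. Therefore
$$P(X_l>u\mid X_0>u)\le u^{-\chi}E[|\mathbf Z_l|^\chi\mid X_0>u]\le K(\lambda(\chi/\kappa)^l+u^{-\chi}),$$
which completes the verification of (C2). □
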